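# Near-Gaussian maximum entropy: the exact accuracy of algebraic methods and an expansion to all orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the largest entropy of a density on $\mathbb R^d$ whose moments up to an even degree $M\ge4$ are prescribed at a small distance $t$ from Gaussian moments. For fixed $d$ and $M$, one convex algebraic programme gives this entropy on a whole neighbourhood of the Gaussian, with error $O\{t^{2+3/(M-3)}\log(1/t)\}$. On an open cone of heavy-tailed, asymmetric directions, no fixed semialgebraic formula and no series in powers of $t$ has a smaller order of error. Along directions satisfying a nondegeneracy condition we pass this barrier. There the entropy and the log-density expand to all orders in $t^{1/(M-3)}$ and $\log t$, with an exponentially small error after suitable truncation. The condition holds for almost every direction in dimensions one and two, and in any dimension if $|x|^M$ is the only constraint of top degree. The new terms come from small, distant peaks of the density, whose positions and masses we determine.

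## 1. Introduction

A density known only through a few moments is commonly estimated by maximizing entropy. In turbulence, kinetic theory and signal processing those moments are often close to Gaussian ones. The general method couples convex optimization with numerical integration (Mead & Papanicolaou, 1984; Abramov, 2010). Chavez & Kleeman (2016) proposed to replace it near the Gaussian by a truncated perturbation series, so that the entropy and the density follow from algebraic equations. They left open a general theory in one and several variables, the accuracy of the method, and the choice of truncation order.

The formal series has a long history. Its first term is the index $\kappa_3^2/12+\kappa_4^2/48$ of Jones & Sibson (1987), and its relation to maximum entropy is discussed by Hyvärinen (1998) and Harremoës (2005). The difficulty is that the Gaussian lies on the boundary of the relevant exponential family. Junk (1998, 2000) showed that the maximizer can fail to exist arbitrarily near it, because a small mass escapes to infinity. Hauck et al. (2008) described the exceptional moments in general. The same boundary is singular for the differential equations of Hayakawa & Takemura (2014), and in gas dynamics it is handled by fitted formulas (McDonald & Torrilhon, 2013; Boccelli et al., 2024). The escaping mass is thus a known phenomenon, but we know of no earlier expansion, with controlled error, that accounts for it.

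Here we determine exactly how far the algebraic approach can go, and what lies beyond it. Adding one polynomial inequality to the fourth-order series makes it valid on a whole neighbourhood of the Gaussian, in every dimension and even degree. Its worst-case order of error, which for four moments is $t^5\log(1/t)$, is the best that any fixed algebraic method can achieve. For nondegenerate directions we then construct the complete expansion, including its logarithms and fractional powers.

Section 2 sets out the method. Section 3 gives the algebraic formula, its first two terms, and the proof that its accuracy cannot be improved. Section 4 gives the expansion to all orders. Section 5 describes the density and works out the case of skewness and kurtosis, and Section 6 discusses what remains open.

## 2. Method outline

Fix $d\ge1$ and an even $M\ge4$, and put $\alpha=1/(M-3)$. Let $\mathcal V$ be a space of polynomials of degree at most $M$ that is spanned by forms, is closed under partial differentiation, and contains $|x|^M$. It then contains all quadratics and each $x_i|x|^{M-2}$. Write $P_i$ for the homogeneous part of degree $i$ of $P$, and $\mathcal V_M$ for the forms of degree $M$ in $\mathcal V$. We call $\mathcal V$ *full* if it contains all polynomials of degree at most $M$, and *radial* if $\mathcal V_M=\mathbb R|x|^M$. Univariate problems are both. The 14- and 21-moment systems of Levermore (1996) are radial.

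Let $\gamma$ be the standard Gaussian density, $E$ its expectation, and $\langle P,Q\rangle=E(PQ)$. Prescribing the moments of a density $f$ means choosing $h\in\mathcal V$ with $Eh=0$ and requiring
$$\int Qf=E\{(1+h)Q\}\qquad(Q\in\mathcal V).\tag{1}$$
Let $J(h)$ be the infimum of $\int f\log(f/\gamma)$ subject to (1). The supremum of the entropy is
$$\tfrac d2\log2\pi+\tfrac12E\{(1+h)|x|^2\}-J(h),$$
so it suffices to compute $J$. Constants $c,C>0$ may depend on $\mathcal V$, and on the direction of $h$ when that is fixed.

The dual objective is
$$L_h(P)=\langle h,P\rangle-E(e^P-1-P)\qquad(P\in\mathcal V).$$
The duality in the next lemma is standard (Csiszár, 1975; Hauck et al., 2008). We include it with the estimates that we need.

**Lemma 1.** *For small $\|h\|$, $L_h$ has a unique maximizer $P^*$, and $J(h)=L_h(P^*)$. The function $f_h=\gamma e^{P^*}$ is a probability density, and is the maximum entropy density whenever that exists. Moreover*
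$$\|P^*\|\le C\|h\|,\qquad E(e^{P^*}-1-P^*)\le C\|h\|^2,\tag{2}$$
$$L_h(P^*)-L_h(P)\ge c\|P-P^*\|^2\qquad(\|P\|\le1),\tag{3}$$
$$P^*(x)-|x|^2/2\le C_1\log|x|\qquad(|x|\ge2).\tag{4}$$
*In particular $P^*_M\le0$.*

*Proof.* Extend $J$ to all $h\in\mathcal V$ by minimizing $\int\{f\log(f/\gamma)-f+\gamma\}$ over $f\ge0$ satisfying (1). The extension is convex and nonnegative. It is finite near zero, since (1) has a solution $f=(1+g1_{|x|\le1})\gamma$ with $g\in\mathcal V$ linear in $h$. Its convex conjugate is $E(e^P-1-P)$: pointwise maximization gives this upper bound, and it is approached by taking $f=\gamma e^P$ on large balls and $f=\gamma$ elsewhere.

A subgradient of $J$ at $h$ therefore maximizes $L_h$, with value $J(h)$. Strict concavity gives uniqueness, and varying the constant term gives $\int f_h=1$. Every $f$ satisfying (1) has $\int f\log(f/\gamma)=J(h)+\int f\log(f/f_h)$, so a minimizer must equal $f_h$.

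The contribution of $|x|\le1$ to $E(e^P-1-P)$ is convex in $P$, and strongly convex for $\|P\|\le1$. The remaining contribution is convex and nonnegative. Since $L_h(P^*)\ge0$,
$$c\min(\|P^*\|^2,\|P^*\|)\le E(e^{P^*}-1-P^*)\le\|h\|\,\|P^*\|.$$
This gives (2), and strong convexity gives (3). Finally, $P^*-|x|^2/2$ varies by at most $C$ on the ball of radius $|x|^{1-M}$ about $x$. That ball has $f_h$-mass at most one, which gives (4). ∎

For a small parameter $t>0$ put $s=t^\alpha$ and $\ell=\log(1/s)$. We call the ball $|x|\le c_0/s$ the *core*. The perturbation series computes the contribution of the core.

**Lemma 2.** *Fix $B$, and then a small enough $c_0>0$. If $t$ is small, $\|P\|\le Bt$ and $P_M\le0$, then $P(x)\le(1+|x|^2)/4$ on the core, and for all $r\ge1$*
$$\Big|\int_{\rm core}e^P\gamma-\sum_{i<r}\frac{E(P^i)}{i!}\Big|\le(Ct)^r\,r!^{(M-2)/2}.\tag{5}$$

*Proof.* On the core, $P\le Ct(1+|x|^{M-1})\le Ct+Cc_0^{M-3}|x|^2$, which proves the first claim. For the second, use
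$$|P|\le Ct(1+|x|)^M,\qquad E\{(1+|x|)^je^{|x|^2/4}\}\le C^{j+1}j^{j/2}.$$
On the core the Taylor remainder is at most $|P|^re^{(1+|x|^2)/4}/r!$, whose expectation obeys (5). Off the core $1\le Ct(1+|x|)^{M-2}$. The $i$th term of the sum therefore contributes there at most
$$(Ct)^rE\{(1+|x|)^{(M-2)r+2i}\}/i!\le(C't)^rr^{(M-2)r/2}\,r^i/i!.$$
Summing over $i$ completes the proof. ∎

Outside the core we rescale. Put $P=tp$, $x=y/s$ and $W=P-|x|^2/2$. Then
$$s^2W=s^{-1}p_M(y)+U(y;p,s),\qquad U=p_{M-1}(y)-\tfrac12|y|^2+\sum_{i\le M-2}s^{M-1-i}p_i(y).\tag{6}$$
At $|y|\asymp1$ the odd term competes with the Gaussian decay. The outcome is governed by the identity, valid for $g>0$,
$$\max_{\rho>0}\Big(\frac g\rho-\frac1{2\rho^{M-2}}\Big)=c_Mg^{1+\alpha},\qquad c_M=\frac{M-3}{M-2}\Big(\frac2{M-2}\Big)^\alpha.\tag{7}$$
The maximum is nondegenerate and is attained only at $\rho(g)=\{(M-2)/(2g)\}^\alpha$.

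## 3. Algebraic approximations

### 3.1. A formula valid on a whole neighbourhood

Truncate the exponential at fourth order and impose one inequality:
$$F_h(P)=\langle h,P\rangle-E\Big(\frac{P^2}2+\frac{P^3}6+\frac{P^4}{24}\Big),$$
$$K=\{P\in\mathcal V:P(x)\le1+|x|^2/2\text{ for all }x\},\qquad A(h)=\max_{P\in K}F_h(P).\tag{8}$$
The set $K$ is closed and convex. Since $1+z+z^2/2\ge1/2$, the polynomial $F_h$ is strongly concave. Its maximizer $\bar P$ on $K$ is unique, and $F_h(\bar P)\ge0$ gives $\|\bar P\|\le4\|h\|$. By the Tarski–Seidenberg theorem $A$ is semialgebraic. Define
$$\omega(t)=t^{2+3\alpha}\log(1/t).$$

**Theorem 1.** *Uniformly over all $h$ with $t=\|h\|$ small,*
$$|J(h)-A(h)|\le C\omega(t),\qquad\|P^*-\bar P\|^2\le C\omega(t).\tag{9}$$
*Let $\eta=B's^M\ell$ with $B'$ a large enough constant, and let $\hat f$ be the density proportional to $\gamma\exp(\bar P-\eta|x|^M)$. Then every $f$ satisfying (1) has $0\le\int f\log(f_h/\hat f)\le C\omega(t)$.*

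*Proof.* Since $\eta=o(t)$, all the polynomials below satisfy Lemma 2 with one value of $B$, independent of $B'$. Taking $r=5$ gives
$$L_h(P)=F_h(P)-\int_{|x|>c_0/s}e^P\gamma+O(t^5).\tag{10}$$
Also $\|\nabla F_h\|\le Ct$ for $\|P\|\le Bt$. Subtracting $\eta|x|^M$ thus changes $F_h$ by $O(t\eta)=O(\omega)$.

Put $P'=P^*-\eta|x|^M$. For large $B'$ we have $\eta|x|^M\ge C_1\log|x|$ off the core. Hence $P'\in K$, by (4) off the core and Lemma 2 on it. Therefore
$$J(h)\le F_h(P^*)+Ct^5\le F_h(P')+C\omega\le A(h)+C\omega.$$

Next put $P''=\bar P-\eta|x|^M$. Since $\bar P\in K$, for large $B'$
$$\int_{|x|>c_0/s}e^{P''}\gamma\le Cs^{-d}\int_{|y|>c_0}s^{B'|y|^M}dy\le t^5.$$
Thus $J(h)\ge L_h(P'')\ge A(h)-C\omega$. This proves the first part of (9), and (3) applied to $P''$ proves the second.

Normalizing $\gamma e^{P''}$ can only increase $L_h$. For normalized $\gamma e^P$ and $f$ satisfying (1), we have $L_h(P)=\int Pf$. The last claim follows. ∎

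When $M\ge6$ the cubic and quartic terms in (8) are within the error, so
$$J(h)=\tfrac12\|h\|^2-\tfrac12\operatorname{dist}(h,K)^2+O(\omega).$$

### 3.2. The effect of asymmetry

From now on $h=ta$, where the direction $a\in\mathcal V$ is fixed and $Ea=0$.

For $q\in\mathcal V_M$ let ${:}q{:}=e^{-\Delta/2}q$ be the corresponding Hermite polynomial. It has top part $q$, has no part of degree $M-1$, and is orthogonal to all polynomials of lower degree. Give $\mathcal V_M$ the inner product $(q,q')=\langle{:}q{:},{:}q'{:}\rangle$, so that $\langle{:}q{:},P\rangle=(q,P_M)$. Let $b$ be the projection of $a_M$ onto the cone of nonpositive forms in $\mathcal V_M$, and put
$$n=a_M-b,\qquad p^0=a-{:}n{:},\qquad\varphi(u)=c_M|a_{M-1}(u)|^{1+\alpha}\quad(|u|=1).$$
Then $(n,b)=0$, and $(n,q)\ge0$ for $q\ge0$. Say that a positive measure $\nu$ on the unit sphere *represents* $n$ if $\int q\,d\nu=(n,q)$ for all $q\in\mathcal V_M$. Define
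$$S(a)=\inf\{(n,q):q\in\mathcal V_M,\ q\ge\varphi\text{ on the sphere}\}=\max_{\nu\text{ representing }n}\int\varphi\,d\nu.\tag{11}$$
The equality follows from the Hahn–Banach and Riesz theorems. Indeed, the infimum is a finite, monotone, sublinear functional of the continuous function $\varphi$, and it equals $(n,\cdot)$ on $\mathcal V_M$.

**Theorem 2.** *For every direction $a$, as $t\downarrow0$,*
$$J(ta)=\tfrac12t^2\|p^0\|^2-t^{2+\alpha}S(a)-\tfrac16t^3E\{(p^0)^3\}+o(t^{2+\alpha}).\tag{12}$$

*Proof.* By Theorem 1 we may replace $J$ by $A$. Put $\mathcal F(p)=t^{-2}F_{ta}(tp)$. For bounded $p$,
$$\mathcal F(p)=\Psi_0(p)-\tfrac t6E(p^3)+O(t^2),\qquad\Psi_0(p)=\tfrac12\|p^0\|^2-\tfrac12\|p-p^0\|^2+(n,p_M).\tag{13}$$

Take $q\in\mathcal V_M$ with $q\ge\varphi+\delta$ on the sphere, where $\delta>0$, and put $p=p^0-sq$. By (6) and (7),
$$s^2W\le-\delta|y|^M+Cs(1+|y|^{M-2}),$$
which is negative off the core for small $t$. With Lemma 2 this shows that $tp\in K$. Inserting $p$ in (13) and taking the infimum over $q$ and $\delta$ proves the lower bound.

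Let $\bar p=\bar P/t$. Since $(n,\bar p_M)\le0$, the lower bound and (13) force $\bar p\to p^0$. If $g=a_{M-1}(u)>0$, the constraint $W\le1$ at $y=\rho(g)u$ gives
$$\limsup_{t\downarrow0}s^{-1}\bar p_M(u)\le-\varphi(u).$$
This holds for every $u$, because $\bar p_M$ is even and nonpositive while $a_{M-1}$ is odd. Fatou's lemma, with a maximizing $\nu$ in (11), gives $\limsup s^{-1}(n,\bar p_M)\le-S(a)$. Now (13) proves the upper bound. ∎

The first term in (12) is the cone projection familiar from likelihood theory at a boundary point (Chernoff, 1954). The second couples asymmetry to excess tail weight, and its order is fractional when $M\ge6$.

### 3.3. The limit of algebraic methods

Call $a$ *heavy-tailed* if $(a_M,q)>0$ for every nonzero $q\ge0$ in $\mathcal V_M$, and *asymmetric* if $a_{M-1}\ne0$. Such directions form a nonempty open cone. For four standardized univariate moments the conditions are $\kappa_4>0$ and $\kappa_3\ne0$.

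**Theorem 3.** *Let $a$ be heavy-tailed and asymmetric. For all small $t$,*
$$c\,\omega(t)\le A(ta)-J(ta)\le C\omega(t).\tag{14}$$
*Suppose that $\tilde A(t)$ equals a finite linear combination of real powers of $t$, up to $O(t^{2+3\alpha})$. Then*
$$\liminf_{t\downarrow0}\,|J(ta)-\tilde A(t)|/\omega(t)>0.$$
*In particular this holds for every semialgebraic function of the moments.*

*Proof.* Here $b=0$ and $n=a_M$. Compactness gives $(n,q)\ge c\|q\|$ for $q\ge0$, so $S(a)>0$. Put $p^*=P^*/t$. By (10),
$$\mathcal F(p^*)\ge t^{-2}J(ta)-Ct^3.\tag{15}$$
With (12) and (13), this yields $(n,p_M^*)\ge-Cs$, and hence $\|p_M^*\|\le Cs$.

We first show that $P^*$ satisfies the constraint with room to spare just outside the core. Fix $D>\max(1,c_0)$. By (6), the Hessian in $x$ of $W^*=P^*-|x|^2/2$ is bounded by a constant $C_D$ for $|y|\le2D$. If $c_0\le|y|\le D$, then $W^*\ge W^*(x)-C_D$ on at least half of the unit ball about $x$. By (2) and the Gaussian tail bound, that ball has $f_h$-mass at most $Ct^2$. For small $t$ it follows that
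$$W^*\le2\log t+C_D'\le-\ell\qquad(c_0\le|y|\le D).\tag{16}$$

We use this room to improve the objective. Choose $\delta$ with $\delta\,(n,|x|^M)=S(a)/2$, and put $p^1=p^0-\delta s|x|^M$. By (12) and (13),
$$\mathcal F(p^1)\ge t^{-2}J(ta)+sS(a)/4.\tag{17}$$
By (6), $W^1=tp^1-|x|^2/2$ satisfies $s^2W^1\le C_2-\delta|y|^M/2$ everywhere, with $C_2$ independent of $D$. Set
$$\tau=s^2\ell/(2C_2),\qquad p=(1-\tau)p^*+\tau p^1,\qquad W=(1-\tau)W^*+\tau W^1.$$
For $c_0\le|y|\le D$, (16) gives $W\le-(1-\tau)\ell+\ell/2\le0$. For $|y|\ge D$, (4) gives
$$W\le\ell\{C_1(1+\log|y|)+\tfrac12-\delta|y|^M/(4C_2)\}\le0,$$
provided that $D$ was chosen large. Lemma 2 covers the core, so $tp\in K$. Concavity, (15) and (17) now give
$$t^{-2}A(ta)\ge\mathcal F(p)\ge t^{-2}J(ta)-Ct^3+cs^3\ell.$$
Since $t\le s$, this proves the lower bound in (14). The upper bound is Theorem 1.

A semialgebraic function of $t$ has a Puiseux expansion at $0+$ (Bochnak et al., 1998). Hence $A(ta)-\tilde A(t)$ is either $O(t^{2+3\alpha})$ or asymptotic to a nonzero multiple of $t^r$ with $r<2+3\alpha$. In either case (14) gives the conclusion. ∎

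Analytic functions of convergent semialgebraic quantities also have Puiseux expansions. Theorem 3 therefore covers every fixed order of the scheme of Chavez & Kleeman (2016), on any algebraic branch tending to the Gaussian parameters.

## 4. Approximations of all orders

### 4.1. Regular directions

Call $a$ *regular* if $n$ is represented by $\sum_{j=1}^k\nu_j\delta_{u_j}$, where $k\ge0$, $\nu_j>0$, $a_{M-1}(u_j)>0$, the evaluations $q\mapsto q(u_j)$ are linearly independent on $\mathcal V_M$, and one of the following holds.

(i) The zeros of $b$ on the sphere are exactly the points $\pm u_j$, and they are nondegenerate maxima.

(ii) We have $b=0$. For some $q^0\in\mathcal V_M$, the function $q^0+\varphi$ is nonpositive on the sphere, its zeros are exactly the $\pm u_j$, and they are nondegenerate maxima. No nonzero form in $\mathcal V_M$ has zero gradient in $\mathbb R^d$ at every $u_j$.

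When $d=1$, nondegeneracy on the sphere is vacuous. In type (ii), $q^0$ is necessarily negative on the sphere. Type (i) with $k=0$ means that $a_M$ is negative definite, which is the ordinary perturbative case.

**Theorem 4.** *Almost every direction is regular if $\mathcal V$ is radial, or if $\mathcal V$ is full and $d\le2$. For full $\mathcal V$ in any dimension, the directions of type (i) with $k=1$ contain a nonempty open set.*

*Proof.* Let $\mathcal V$ be radial. If $a_M<0$ we have type (i) with $k=0$. If $a_M>0$, add $l(x)|x|^{M-2}$ to $a_{M-1}$, with $l$ linear. For almost every $l$ the result is a Morse function on the sphere, by Sard's theorem. It also has a unique maximizer $u_1$ for almost every $l$, since its maximum is convex in $l$ and so differentiable almost everywhere. Then (ii) holds with $q^0=-\varphi(u_1)|x|^M$.

For the last claim, take $b=-(|x|^2-x_1^2)|x|^{M-2}$. Let $n$ be represented by a point mass at $e_1$, and take $a_M=b+n$ and $a_{M-1}(e_1)>0$. Projection is continuous, so nearby directions have $n\ne0$ and a nearby $b$. Since $(n,b)=0$, this $b$ has zeros and they carry any measure representing $n$. They form a single nondegenerate pair near $\pm e_1$, so type (i) persists.

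Now let $d=2$ and let $\mathcal V$ be full. Identify $u$ with $-u$. The space $\mathcal V_M$ has dimension $M+1$, and any $M+1$ Hermite interpolation conditions on it are independent.

Suppose that $b\ne0$ has $k$ real zeros, of multiplicities $2r_j$, and that $k'$ of them carry positive weight. Such pairs $(b,n)$ depend on at most $M+1+k+k'-2\sum r_j$ parameters. Outside a null set of $a_M=b+n$, therefore, all $r_j=1$ and $k'=k$. Almost every $a_{M-1}$ is nonzero at these zeros, and we have type (i).

Suppose that $b=0$. After discarding null sets, $a$ is heavy-tailed, and $a_{M-1}$ has no repeated factor and is not divisible by $|x|^2$. The infimum in (11) is attained at some $q$. A maximizing $\nu$ is carried by the *contacts*, the points where $q=\varphi$. These are zeros of the nonzero, nonnegative form
$$q^{M-3}|x|^2-c_M^{M-3}a_{M-1}^{M-2}.$$
Thus there are finitely many, and at most three when $M=4$. When $M\ge6$ no contact is a zero of $a_{M-1}$, since there $q$ would vanish to second order and $\varphi$ only to order $1+\alpha<2$. So $\varphi$ is smooth near every contact.

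By Carathéodory's theorem we may take $\nu$ to have $k\le M+1$ atoms $u_j$. Also $2k>M$, since otherwise a nonzero nonnegative form would vanish at all of them. This gives the gradient condition. Thus (ii) holds with $q^0=-q$ unless one of three failures occurs: there is a further contact, some $u_j$ is degenerate, or $M=4$ and $a_3(u_j)=0$ for some $j$.

Suppose that failures have positive measure. All the conditions are semialgebraic. By semialgebraic choice and generic smoothness, there is an open set of $(a_{M-1},n)$ on which $k$ and the kind of failure are constant, while $q$ and the relevant contacts vary smoothly. Denote a derivative with respect to these data by a dot. Differentiating $q-\varphi=(q-\varphi)'=0$ shows that $\dot q-\dot\varphi$ vanishes at $k+1$ nodes. These are the $u_j$ and either the further contact or the degenerate point counted twice. In the third kind of failure the same holds when $a_3$ is fixed, since the offending $u_j$ is then fixed.

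Hold $a_{M-1}$ fixed and suppose that $k\le M$. The map $n\mapsto q$ then has rank at most $M-k$. Near a point of maximal rank its fibres have dimension at least $k+1$. But the $u_j$ are constant on a connected fibre, which confines $n$ to dimension $k$. Hence $k=M+1$, and so $M\ge6$.

Now vary $a_{M-1}$. We have $\dot\varphi=\chi\,\dot a_{M-1}$, where $\chi$ is a nonzero constant times the real root $(a_{M-1}/|x|^2)^\alpha$, which is homogeneous of degree one. In an affine coordinate $\theta$ whose chart contains the nodes, let $\tilde\chi$ interpolate $\chi$ at the $M+2$ nodes, with degree $r\le M+1$. If $r\ge2$, take $\dot a_{M-1}=\theta^{M+1-r}$. Then $\tilde\chi\,\dot a_{M-1}-\dot q$ has degree exactly $M+1$ and has $M+2$ zeros, which is impossible.

Thus $\chi$ agrees with a linear form at the nodes. For some linear $l$, the form $a_{M-1}-l^{M-3}|x|^2$ then has $M+2$ zeros, so it vanishes identically. This was excluded, and the failures form a null set. ∎

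### 4.2. The expansion

For regular $a$ put $d'=d-1$ in type (i) and $d'=0$ in type (ii). Define
$$\rho_j=\rho\{a_{M-1}(u_j)\},\qquad y_j=\rho_ju_j,\qquad w_j^0=\nu_j\rho_j^{-M},$$
$$\beta=2M-3-\frac{d'}2,\qquad\mu=\frac{M-2}{2(M-3)},\qquad\lambda=s^2\log(1/s).$$

**Theorem 5.** *Let $a$ be regular. For all small $t$ the maximum entropy density for $h=ta$ exists. There are numbers $c_{ij}$ and polynomials $\pi_{ij}\in\mathcal V$ such that, for all these $t$ and all $N\ge1$,*
$$\Big|\frac{J(ta)}{t^2}-\sum_{i+j<N}c_{ij}s^i\lambda^j\Big|+\Big\|\frac{P^*}t-\sum_{i+j<N}\pi_{ij}s^i\lambda^j\Big\|\le C^NN!^{\mu}s^N.\tag{18}$$
*Truncation at $N=\lfloor\delta t^{-2/(M-2)}\rfloor$, for a small constant $\delta>0$, has error $O[\exp\{-ct^{-2/(M-2)}\}]$. Moreover $\pi_{00}=p^0$, $c_{0j}=0$ for $j\ge1$, and*
$$c_{11}=-\beta\sum_{j=1}^kw_j^0.\tag{19}$$

*Proof.* Call a quantity *negligible* if it is $O\{\exp(-cs^{-1/\mu})\}$, noting that $s^{-1/\mu}=t^{-2/(M-2)}$. Call a smooth function *Gevrey* if its derivatives of order $r$ are bounded by $C^{r+1}r!^{1+\mu}$.

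We use two known facts. The Gevrey class is closed under differentiation and composition, and the implicit function theorem holds within it (Komatsu, 1979). Whitney's extension theorem also holds within it (Bruna, 1980). In particular, suppose that functions $f_i(\xi)$ are holomorphic and bounded by $C^{i+1}i!^\mu$ on a fixed complex neighbourhood. Then $\sum f_i(\xi)\sigma^i$ is locally the Taylor series in $\sigma$ of a Gevrey function of $(\xi,\sigma)$. Consequently, a function satisfying
$$\Big|f-\sum_{i<N}f_i(\xi)s^i\Big|\le C^{N+1}N!^\mu s^N\qquad\text{for all }N\tag{20}$$
differs negligibly from a Gevrey function.

*Step 1: coordinates.* In type (i), let $m_j(p)$ be the maximum of $p_M$ on a small spherical cap about $u_j$. It is analytic near $p^0$, vanishes at $p^0$, and has differential $\dot p\mapsto\dot p_M(u_j)$ there. Put $m=(m_1,\dots,m_k)$ and $q_j^0=-\varphi(u_j)$. In type (ii), put $m(p)=p_M$ and keep the given $q^0$.

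In both cases complete $m$ to analytic coordinates $(m,z)$ centred at $p^0$. Substitute $m=sq$, and let $\xi=(q,z,s)$ range near $\xi^0=(q^0,0,0)$. For $s>0$ the form $p_M$ is then negative definite. Our objective is $\Psi(p)=t^{-2}L_{ta}(tp)$.

*Step 2: the core.* Take $c_0$ smaller than every $\rho_j$. Since $\Psi_0(p)=\langle a,p\rangle-\|p\|^2/2$, Lemma 2 gives
$$\Psi=\Psi_0-tH-t^{-2}\int_{|x|>c_0/s}e^{tp}\gamma,\qquad H\sim\sum_{i\ge3}t^{i-3}\frac{E(p^i)}{i!}.$$
The coefficients are bounded by $C^ii!^{(M-2)/2}$, also for complex $p$ near $p^0$. As $t=s^{M-3}$, (5) shows that $H$ satisfies (20). We replace $H$ by a Gevrey function of $\xi$, with negligible error. At $s=0$ it does not depend on $q$.

*Step 3: localization.* Given neighbourhoods of the $y_j$, we claim that for $\xi$ close enough to $\xi^0$,
$$s^2W\le-c|y|^M\qquad\text{for }|y|\ge c_0\text{ outside these neighbourhoods}.\tag{21}$$
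Write $y=\rho u$. In type (ii), $s^2W/\rho^M$ is uniformly close to
$$q^0(u)+a_{M-1}(u)/\rho-1/(2\rho^{M-2}).$$
This is continuous in $(u,1/\rho)$ on a compact set, and by (7) it is negative except at the $y_j$. In type (i), $s^{-1}p_M(u)\le q_j$ on small caps about $\pm u_j$. The same argument applies there, with $q_j^0$ and $a_{M-1}(\pm u_j)$ in place of $q^0(u)$ and $a_{M-1}(u)$. Off the caps $s^{-1}p_M(u)\le-c/s$, while $U/\rho^M$ is bounded. This proves (21), so that region contributes negligibly.

*Step 4: the peaks.* Consider type (i) near $y_j$. The function $s^3W=\rho^Mp_M(u)+sU$ is analytic, and at $(p,s)=(p^0,0)$ it has a nondegenerate maximum in $u$. The analytic Morse lemma with parameters writes it as
$$\rho^Mm_j(p)+s\,T(\rho,p,s)-|v|^2/2,\qquad v\in\mathbb R^{d-1},$$
where $T(\rho,p^0,0)=a_{M-1}(u_j)\rho^{M-1}-\rho^2/2$. At $\xi^0$ the function $\rho^Mq_j+T$ has a nondegenerate maximum, equal to zero, at $\rho_j$. Apply the Morse lemma again, now in $\rho$. In type (ii), apply it once to $s^2W=q(y)+U$, whose maximum at $y_j$ is nondegenerate by (ii) and (7).

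In both cases we obtain coordinates $(\zeta,v)\in\mathbb R^{d-d'}\times\mathbb R^{d'}$ for $y$, analytic in $\xi$, in which
$$W=\frac{G_j(\xi)}{s^2}-\frac{|\zeta|^2}{2s^2}-\frac{|v|^2}{2s^3},\qquad G_j(\xi^0)=0.\tag{22}$$
A small fixed coordinate box has mass $s^{d'/2}e^{G_j/s^2}I_j$ under $e^{tp}\gamma$. Here $I_j$ is the Gaussian average of the Jacobian, cut off to the box, with variances $s^2$ for $\zeta$ and $s^3$ for $v$.

The cut-off Jacobian differs from its Taylor polynomial of degree $N-1$ by at most $C^{N+1}|(\zeta,v)|^N$ on the whole space. Odd Gaussian moments vanish, so only integer powers of $s$ occur in the average. Thus $I_j$ satisfies (20), even with $1/2$ in place of $\mu$. Replace it by a Gevrey function, which is positive near $\xi^0$, and put $\Gamma_j=G_j+s^2\log I_j$.

We have shown that $\Psi$ differs negligibly from
$$\hat\Psi=\Psi_0-tH-s^3\sum_jw_j,\qquad w_j=\exp\{(\Gamma_j+\beta\lambda)/s^2\},\tag{23}$$
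wherever the $w_j$ are bounded.

*Step 5: stationarity.* Treat $s$ and $\lambda$ as independent variables, and $w$ as a further unknown. The critical point equations for (23) are
$$\begin{aligned}
\partial_z\Psi_0-s^{M-3}\partial_zH-s\textstyle\sum_jw_j\partial_z\Gamma_j&=0,\\
\partial_m\Psi_0-s^{M-4}\partial_qH-\textstyle\sum_jw_j\partial_q\Gamma_j&=0,\\
\Gamma_j+\beta\lambda-s^2\log w_j&=0.
\end{aligned}\tag{24}$$
These equations are Gevrey across $s=\lambda=0$, and we examine them there.

If $m=0$ then $p_M\le0$, so (13) gives $\Psi_0(0,z)\le\Psi_0(0,0)-c|z|^2$. The first equation involves only $z$, and has the nondegenerate solution $z=0$. At $\xi^0$, the derivative $\partial_qG_j[\dot q]$ equals $\rho_j^M\dot q_j$ in type (i) and $\rho_j^M\dot q(u_j)$ in type (ii). Also $d\Psi_0(p^0)[\dot p]=\sum_j\nu_j\dot p_M(u_j)$. Hence $(q^0,w^0)$ solves the other two equations. Up to signs, their Jacobian in $(q,w)$ is
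$$\begin{pmatrix}Q&R^{\mathsf T}\\R&0\end{pmatrix},\qquad R=\partial_qG,\qquad Q=\sum_jw_j^0\,\partial_q^2G_j.$$
In type (i), $R$ is square and invertible. In type (ii), $R$ is onto, and
$$Q[\dot q,\dot q]=\sum_jw_j^0\,\nabla\dot q(y_j)^{\mathsf T}\{-\nabla^2(q^0+U)(y_j)\}^{-1}\nabla\dot q(y_j)$$
is positive definite by the gradient condition. The matrix is invertible in both cases.

So (24) has a solution that is Gevrey in $(s,\lambda)$. Let $\hat p(s,\lambda)$ and $\Phi(s,\lambda)$ be the corresponding values of $p$ and of $\Psi_0-tH-s^3\sum w_j$. Both are Gevrey, and $\hat p(0,0)=p^0$. Stationarity gives
$$\partial_\lambda\Phi=-s\beta\sum_jw_j.\tag{25}$$

*Step 6: return to the true problem.* Restore $\lambda=s^2\ell$. On the ball $\|p-\hat p\|\le s^3$, the coordinates $(q,z)$ move by $O(s^2)$. There the $w_j$ are bounded, $\nabla_p^2\hat\Psi=O(s^{-3})$, and $|\Psi-\hat\Psi|\le\varepsilon^2$ with $\varepsilon=\exp(-cs^{-1/\mu})$. Hence
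$$\Psi(p)-\Psi(\hat p)\le Cs^{-3}\varepsilon^2\qquad(\|p-\hat p\|\le\varepsilon).$$
The function $\Psi$ is concave and $p^*=P^*/t$ is bounded, so $\Psi(p^*)-\Psi(\hat p)\le Cs^{-3}\varepsilon$. Thus $t^{-2}J(ta)-\Phi$ is negligible, and by (3) so is $p^*-\hat p$.

In particular $P_M^*$ is negative definite. We may then differentiate $L_h$ at $P^*$, which shows that $f_h$ satisfies (1). So the maximum entropy is attained.

Taylor's theorem for $\Phi$ and $\hat p$ gives (18), because $\lambda\le s$ and a negligible quantity is at most $C^NN!^\mu s^N$ for every $N\ge1$. At the stated truncation order this bound is at most $(C\delta^\mu)^N$. Equation (25) gives the claims about $c_{0j}$ and $c_{11}$. ∎

Once $b$, $q^0$, $u_j$ and $\nu_j$ are known, the coefficients in (18) follow recursively from (24). Each order requires finitely many Gaussian moments and the solution of linear systems with one fixed matrix.

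## 5. Density estimation

### 5.1. The shape of the density

Theorem 1 supplies an estimate $\hat f$ for any moments near the Gaussian ones. Along regular directions the exact density can be described as well.

**Theorem 6.** *Let $a$ be regular and $h=ta$. As $t\downarrow0$, $f_h$ has local maxima at points $s^{-1}\{y_j+o(1)\}$, with heights of exact order $s^\beta$. For small fixed $r>0$, the mass of $\{|sx-y_j|\le r\}$ is asymptotic to $w_j^0t^{2+3\alpha}$. Outside these sets and the core, $f_h(x)\le\exp(-c|sx|^M/s^2)$.*

*If $a$ has type (i) with $k\ge1$ and $d\ge4M-4$, then $\sup f_h\to\infty$, and every global mode lies at a distance of order $t^{-\alpha}$.*

*Proof.* By Step 6 above, the coordinates of $p^*$ differ negligibly from the solution of (24). At $p^*$ we therefore have $\xi\to\xi^0$ and $I_je^{G_j/s^2}\sim w_j^0s^\beta$. The first three claims follow from (21) and (22). In type (i), $\beta<0$ exactly when $d\ge4M-4$, while $f_h$ stays bounded on the core by Lemma 2. ∎

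Suppose, for example, that all moments up to degree four are prescribed and $d\ge12$. By Theorems 4 and 6, there is an open set of directions in which the mode of the maximum entropy density escapes to infinity as the moments become Gaussian.

### 5.2. Skewness and kurtosis

Take $d=1$, $M=4$ and $h=\kappa_3\mathrm{He}_3/6+\kappa_4\mathrm{He}_4/24$, where $\mathrm{He}_i$ are the monic Hermite polynomials. Let $(\kappa_3,\kappa_4)$ be $t$ times a fixed vector, with $\kappa_3\ne0$ and $\kappa_4>0$. By Theorem 6 there is one distant peak. Its position is asymptotic to $6/\kappa_3$, its mass is asymptotic to $\kappa_3^4\kappa_4/1296$, and its height is of order $t^5$.

To compute the entropy, write
$$P=\theta_0+\theta_1\mathrm{He}_1+\theta_2\mathrm{He}_2+g\,\mathrm{He}_3-\theta_4\mathrm{He}_4.$$
By (18) we may take $|g|\asymp t$ and $\theta_i=O(t^2)$. Off the core,
$$W=(g^2/2-\theta_4)x^4-x^2(1-gx)^2/2+O(t^2x^2).$$
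The height of the peak forces $\theta_4=g^2/2+O(t^4\ell)$ at $P^*$. Conversely, $\theta_4=g^2/2+Ct^4$ puts $P$ in $K$. Up to $o(t^4)$ we may therefore maximize $F_h$ with $\theta_4=g^2/2$. The identity $\mathrm{He}_3^2=\mathrm{He}_6+9\mathrm{He}_4+18\mathrm{He}_2+6$ gives
$$F_h=\kappa_3g-(3+\tfrac12\kappa_4)g^2-\tfrac12\theta_0^2-\tfrac12\theta_1^2-\theta_2^2-3g^2\theta_0-18g^2\theta_2-\tfrac{177}2g^4+O(t^5).$$
Maximizing over $\theta_0,\theta_1,\theta_2$ leaves $\kappa_3g-(3+\kappa_4/2)g^2-3g^4$. With (19), we obtain
$$J=\frac{\kappa_3^2}{12+2\kappa_4}-\frac{\kappa_3^4}{432}-\frac{5\kappa_3^4\kappa_4}{1296}\log\frac1t+O(t^5).\tag{26}$$
This replaces the classical index as the maximum entropy value for positive excess kurtosis.

Theorem 6 also shows that the fifth moment of $f_h$ tends to the nonzero constant $6\kappa_4/\kappa_3$ along the ray. This moment closes the five-moment equations of gas dynamics. The interpolative closure in equations (14) and (15) of Boccelli et al. (2024) tends to zero along the same ray. It therefore differs from the exact closure by a nonvanishing amount arbitrarily close to equilibrium.

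## 6. Discussion and further work

The proposal to obtain near-Gaussian maximum entropy from algebraic equations succeeds in every dimension and even degree, once the inequality in (8) is imposed. The best uniform accuracy of a fixed algebraic method is exactly of order $t^{2+3/(M-3)}\log(1/t)$. Along regular directions the logarithm is the entropy of the distant peaks, and including them gives an expansion with exponentially small error.

Several limitations remain. The constants are not uniform in $d$, and membership of $K$ is a polynomial nonnegativity problem, which is semidefinite for $d=1$ but hard in general. Theorems 5 and 6 concern fixed rays, and we have not shown that their truncation order is optimal. For full spaces with $d\ge3$, Theorems 1 and 2 cover every direction, but we do not claim the complete expansion for almost every direction. There the zeros of $b$ can form curves or surfaces, and the corresponding expansion remains to be found.
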